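\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Decomposing Kronecker-Structured Signals Below the Unfolding Threshold, Uniformly in Order and Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of the $I$ factors of a Kronecker product of length $\bar M$ observed in white Gaussian noise. The guarantee of He and Joseph for the higher-order singular value decomposition requires a signal energy of order $\sqrt{\bar M}$ times the noise variance. We construct a family of spectral algorithms, with one integer level per factor, and prove a recovery guarantee whose constants are independent of the order, the factor lengths, and the levels. One member uses $\bar M^{1+o(1)}$ arithmetic operations and needs energy only $Ce^{-I/100}\sqrt{\bar M}$, whatever the lengths. Another reaches the information-theoretic threshold, which we determine up to absolute constants for all orders and lengths. Above its threshold, each member estimates every factor at the minimax rate. We also bound the residual noise at every signal strength.
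\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{easurements} taken across several antenna arrays or sampling domains often factor into one vector per domain. Separating these vectors turns one large estimation task into several small ones, which is the first step of the channel estimator of He and Joseph~\cite{hj}. The model is
\begin{equation}\label{eq.model}
\bar y=\otimes_{i=1}^I y_i+\bar n,\qquad y_i\in\R^{M_i},\qquad \bar n\sim\mathcal N(0,\sigma^2\Id),
\end{equation}
where $I\ge2$, $M_1\ge\dots\ge M_I\ge2$, and $\bar M=\prod_iM_i$. The factors are deterministic and arbitrary. We write $\otimes_iy_i=\sigma\lambda\otimes_iu_i$ with unit vectors $u_i$, and let $\vartheta_i\in[0,\pi/2]$ be the angle between the lines spanned by $y_i$ and its estimate $\hat y_i$.

The usual estimator is the truncated higher-order singular value decomposition (HOSVD). Building on~\cite{cz}, He and Joseph~\cite[Theorem 1]{hj} show that
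\begin{equation}\label{eq.old}
\lambda^2\ge C\big(\sqrt{\bar M}+M_1\big)\quad\Longrightarrow\quad
\sin\vartheta_i\le C\big(\sqrt{M_i}\,\lambda^{-1}+\sqrt{\bar M}\,\lambda^{-2}\big)
\end{equation}
with probability at least $1-Ce^{-cM_i}$. Their Theorem~2 bounds the squared reconstruction error by a multiple of $\sigma^2\big(\sum_i\sqrt{\bar M/M_i}\big)^2$ and approximates its mean by $\sigma^2(d+1)$, where $d=\sum_i(M_i-1)$.

The model is also known as tensor principal component analysis (PCA)~\cite{rm}. Nearly linear-time spectral methods work at the scale $\lambda^2\approx\sqrt{\bar M}$~\cite{hss}, and orthogonal iteration removes the second error term in~\eqref{eq.old} above that scale~\cite{zx}. For fixed order, unfolding has a phase transition at $\lambda^2=\sqrt{\bar M}$~\cite{bhh,fd}. Slower spectral hierarchies go below it~\cite{rrs,wem,ha}: for equal lengths $M$, time $M^{O(\ell)}$ gains a factor $\ell^{(I-2)/2}$, up to logarithms. Kothari and Xu~\cite{kx} removed the logarithms for $\ell$ up to a small power of $M$, Li~\cite{li} for constant $\ell$, and Schmidhuber and Hastings~\cite{sh} for the related $k$XOR problem. These hierarchy results leave two gaps for~\eqref{eq.model}.

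First, they fix the order. Their constants depend on $I$, and each gain raises the exponent of the running time. They do not say what is achievable in almost-linear time when there are many factors.

Second, they concern symmetric tensors, so they cannot exploit factors of different lengths. Fontana \emph{et al.}~\cite{fo} extend the method to asymmetric tensors but leave recovery unproved in that case.

We address both gaps, with the following contributions.
\begin{itemize}
\item \emph{Accuracy}: Theorem~\ref{thm.acc} replaces the condition in~\eqref{eq.old} by an explicit threshold that depends on a level chosen for each factor. It also replaces $\sqrt{\bar M}$ in the error by $\sqrt{M_1M_i}$. All constants are uniform in the order, lengths, and levels.
\item \emph{Almost-linear Time}: For all lengths, $\lambda^2\ge Ce^{-I/100}\sqrt{\bar M}$ suffices with $\bar M^{1+o(1)}$ operations (Theorem~\ref{thm.fast}). We know of no earlier guarantee of this kind. Already for $I=3$, one short factor permits an unbounded gain at this cost (Corollary~\ref{coro.short}).
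\item \emph{Denoising}: For equal lengths, the squared-error bound drops from $I^2M^{I-1}\sigma^2$ to order $(e^{-I/100}M^{I/2}+IM)\sigma^2$ at every signal strength (Theorem~\ref{thm.den}).
\item \emph{Statistical Limit}: At high levels, our threshold is optimal among all estimators up to an absolute constant (Theorem~\ref{thm.low}).
\end{itemize}

Several tools are borrowed. Symmetric (bosonic) spaces were brought to tensor PCA by Hastings~\cite{ha}, in parallel with the Kikuchi matrices of~\cite{wem}. Our moment comparison follows the method of Haagerup and Thorbj{\o}rnsen~\cite{ht}, Buchholz~\cite{bu}, and Pisier~\cite{pi}. We also use Gaussian sample splitting as in~\cite{bbh}, the recursive SVD of~\cite{hj}, and the second-moment method as in~\cite{pwb}. The main design choice here is to leave the two longest modes unlifted. The noise then stays a sum of large Gaussian matrices with deterministic coefficients, and its analysis loses no constant factor per mode.

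\emph{Notation:} Vectors of length $\bar M$ are identified with tensors, and $[I]=\{1,\dots,I\}$. For $\mathcal C\subseteq[I]$, we set $M_{\mathcal C}=\prod_{i\in\mathcal C}M_i$ and $u_{\mathcal C}=\otimes_{i\in\mathcal C}u_i$, and $T(u_{\mathcal C})$ is the contraction of $T$ with $u_{\mathcal C}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural. The constants $c,C>0$ are absolute, $C_\epsilon$ depends only on $\epsilon$, and all may change between lines.

\section{Lifted Decomposition Algorithm for Kronecker-structured Measurements}

Set $\ell_1=\ell_2=0$ and choose integer levels $\ell_3,\dots,\ell_I\ge0$. Define
\begin{equation*}
\rho_i=\frac{M_i+\ell_i}{1+\ell_i},\qquad
D=\prod_{i=3}^I\binom{M_i+\ell_i-1}{\ell_i},\qquad
L=\Big\lceil\log\frac{D\bar M}{M_1}\Big\rceil .
\end{equation*}
Here $\rho_i\in[1,M_i]$ acts as the effective length of factor $i$, and $D$ is the computational overhead. Let $\rho=\prod_{i\ge3}\rho_i$ and $\rho_{\max}=\max_{i\ge3}\rho_i$, both equal to one if $I=2$.

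We split $[I]$ into $\cA\ni1$ and $\cB\ni2$. The other modes are sorted by nonincreasing $\rho_i$, with ties broken by index, and assigned alternately to $\cA$ and $\cB$, starting with $\cA$. The products $a_0=\prod_{i\in\cA\setminus\{1\}}\rho_i$ and $b_0=\prod_{i\in\cB\setminus\{2\}}\rho_i$ then obey $b_0\le a_0\le\rho_{\max}b_0$. Hence
\begin{equation}\label{eq.bal}
a_0b_0=\rho,\qquad b_0\le\sqrt\rho,\qquad a_0\le\sqrt{\rho\rho_{\max}}\le\rho .
\end{equation}

\subsection{Step 1: Lifting}

Let $\mathbb S_i^k$ have an orthonormal basis $\{f_\nu\}$ indexed by the vectors $\nu$ of $M_i$ nonnegative integers with sum $k$. For $j\in[M_i]$, define $X_{i,j}:\mathbb S_i^{\ell_i}\to\mathbb S_i^{\ell_i+1}$ by
$X_{i,j}f_\nu=\sqrt{(\nu_j+1)/(\ell_i+1)}\,f_{\nu+e_j}$. Evaluating on basis vectors gives
\begin{equation}\label{eq.sums}
\sum_jX_{i,j}^\T X_{i,j}=\rho_i\Id,\qquad \sum_jX_{i,j}X_{i,j}^\T=\Id .
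\end{equation}
Thus $J_i=\sum_je_j\otimes X_{i,j}^\T$ is an isometry from $\mathbb S_i^{\ell_i+1}$ into $\R^{M_i}\otimes\mathbb S_i^{\ell_i}$. It has one nonzero entry per row.

Let $T$ be a tensor whose modes are partitioned into $\cP$ and $\cQ$, with $M_\cP\times M_\cQ$ unfolding $T_{\cP\cQ}$. Let $J_\cQ$ apply $J_i$ for $i\in\cQ$ and the identity of $\mathbb S_i^{\ell_i}$ for $i\in\cP$. Define $J_\cP$ with the roles exchanged. Up to the ordering of tensor factors, the lifted matrix is
\begin{equation}\label{eq.lift}
K(T)=J_\cP^\T(T_{\cP\cQ}\otimes\Id)J_\cQ
=\sum_{(j_i)}T_{(j_i)}\Big(\bigotimes_{i\in\cP}X_{i,j_i}\Big)\otimes\Big(\bigotimes_{i\in\cQ}X_{i,j_i}^\T\Big).
\end{equation}
When all levels are zero, this is the ordinary unfolding. At any levels, it preserves the strength of a Kronecker product.

\begin{lemma}\label{lm.signal}
We have $\|K(T)\|\le\|T\|_{\mathrm F}$ for all $T$, and $\|K(u_{\cP\cup\cQ})\|=1$.
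\end{lemma}
\begin{proof}
The inequality holds because $J_\cP$ and $J_\cQ$ are isometries. By the multinomial theorem, $u_i^{(k)}=\sum_\nu\sqrt{k!/\nu!}\,u_i^\nu f_\nu$ is a unit vector of $\mathbb S_i^k$, in multi-index notation. It satisfies $J_iu_i^{(\ell_i+1)}=u_i\otimes u_i^{(\ell_i)}$. Testing $K(u_{\cP\cup\cQ})$ on both sides with products of these vectors gives the value one.
\end{proof}

\subsection{Step 2: Spectral Estimation and Refinement}

Algorithm~\ref{al.pass} runs the power method on the centered Gram matrix of $K(T)$ and extracts the factors in $\cQ$ by recursive SVDs. Algorithm~\ref{al.main} calls it twice and then refines the result.

\begin{algorithm}[h]
\caption{Pass$(T,\cP,\cQ)$}\label{al.pass}
\begin{algorithmic}[1]
\State Let $W=K(T)^\T K(T)-\big(\prod_{i\in\cP}\rho_i\big)\Id$, without forming it
\State Draw a uniform unit vector $z_0$, and set $z=W^qz_0/\|W^qz_0\|$ and $Z=J_\cQ z$
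\For{$i\in\cQ$}
\State Let $\tilde u_i$ be a leading left singular vector of $Z$ unfolded along $\R^{M_i}$, and replace $Z$ by $Z(\tilde u_i)$
\EndFor
\Statex \textbf{Output:} $\{\tilde u_i\}_{i\in\cQ}$
\end{algorithmic}
\end{algorithm}

The parameters are an accuracy $\epsilon\in(0,1]$ and a confidence level $t\ge1$, from which we set
\[
\delta=\epsilon/500,\qquad q=\lceil2(L+t)/\delta^2\rceil .
\]
To give each stage fresh noise, let $(w_1,\dots,w_5)=(\delta,\delta,\delta,1-4\delta,\delta)$ and take an orthogonal $5\times5$ matrix $O$ with first column $(\sqrt{w_k})_k$. Draw independent standard Gaussian tensors $\Gamma_2,\dots,\Gamma_5$ and form
\begin{equation}\label{eq.split}
Y_k=O_{k1}\bar y/\sigma+\sum_{j=2}^5O_{kj}\Gamma_j=\sqrt{w_k}\,\lambda u_{[I]}+N_k,\qquad k\in[5].
\end{equation}
The tensors $N_k$ are independent and standard Gaussian. Sec.~\ref{sec.ext} removes the need to know $\sigma$.

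\begin{algorithm}[h]
\caption{Lifted Decomposition}\label{al.main}
\begin{algorithmic}[1]
\State Form $Y_1,\dots,Y_5$ using~\eqref{eq.split}
\State Obtain $\{\tilde u_i\}_{i\in\cB}$ from Pass$(Y_1,\cA,\cB)$
\State If $I\ge3$, obtain $\{\tilde u_i\}_{i\in\cA\setminus\{1\}}$ from Pass$(Y_2(\tilde u_\cB),\{1\},\cA\setminus\{1\})$
\State Normalize $Y_3(\tilde u_{[I]\setminus\{1\}})$ to obtain $\tilde u_1$
\State For each $i\in[I]$, normalize $Y_4(\tilde u_{[I]\setminus\{i\}})$ to obtain $\hat u_i$
\State Set $\xi=\sigma\delta^{-1/2}Y_5(\hat u_{[I]})$
\Statex \textbf{Output:} $\hat y_i=\hat u_i$ for $i<I$, and $\hat y_I=\xi\hat u_I$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis and Extensions}

\subsection{Analysis of the Lifted Decomposition}

The threshold of Algorithm~\ref{al.main} is
\begin{equation}\label{eq.tau}
\tau=\sqrt\rho\,\Big(\sqrt{(M_1+L)(M_2+L)}+L\sqrt{\rho_{\max}}\Big).
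\end{equation}
To cover all confidence levels, we put $\tau_t=\tau\max\{1,t/(M_2+L)\}$. Thus $\tau_t\ge t$, and $\tau_t=\tau$ for $t\le M_2+L$.

\begin{thm}[Decomposition Accuracy]\label{thm.acc}
Consider~\eqref{eq.model} with any order, lengths, and levels, and suppose that $\lambda^2\ge C_\epsilon\tau_t$. For each $i\in[I]$, with probability at least $1-10e^{-t}$, Algorithm~\ref{al.main} achieves
\begin{equation}\label{eq.rate}
\sin\vartheta_i\le C_\epsilon\sqrt{M_i+t}\times
\begin{cases}\lambda^{-1},&i=1,\\ \lambda^{-1}+\sqrt{M_1}\,\lambda^{-2},&i\ge2.\end{cases}
\end{equation}
For $\epsilon=1$, all constants are absolute.
\end{thm}
\begin{proof}See Appendix~\ref{ap.acc}.\end{proof}

To compare with~\eqref{eq.old}, note that $\rho_{\max}\le M_2\le M_1$ gives
\begin{equation}\label{eq.simple}
\tau\le\Big(1+\frac{2L}{\sqrt{M_2}}\Big)\prod_{i=1}^I\sqrt{\frac{M_i+\ell_i}{1+\ell_i}} .
\end{equation}
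Up to the prefactor, each length in $\sqrt{\bar M}$ is replaced by its effective length. The additive term $M_1$ is also absent, so the short factors can be recovered even when the longest cannot.

The rate~\eqref{eq.rate} has the minimax order. For a rank-one $p_1\times p_2$ matrix with singular value at least $\lambda$ in standard Gaussian noise, $p_1\ge16$, and $p_2\ge2$, the minimax mean squared sine error of the right singular vector is at least $c\min\{1,p_2(\lambda^2+p_1)/\lambda^4\}$. The same bound with $p_1,p_2$ exchanged holds for the left vector~\cite[Theorem 4]{cz}. Revealing all directions except $u_1$ and $u_i$ reduces~\eqref{eq.model} to this problem with $(p_1,p_2)=(M_1,M_i)$.

We next bound the noise left after decomposition.

\begin{thm}[Denoising Effect]\label{thm.den}
Let $d=\sum_i(M_i-1)$. For every $\lambda\ge0$, with probability at least $1-14e^{-t}$, Algorithm~\ref{al.main} achieves
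\begin{equation}\label{eq.den1}
\|\otimes_i\hat y_i-\otimes_iy_i\|^2\le C_\epsilon\sigma^2(\tau_t+d).
\end{equation}
If $\lambda^2\ge C_\epsilon(\tau_t+M_1)$, then with the same probability,
\begin{equation}\label{eq.den2}
\|\otimes_i\hat y_i-\otimes_iy_i\|^2\le\sigma^2\big((1+\epsilon)d+C_\epsilon t\big).
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{ap.den}.\end{proof}

The leading term of~\eqref{eq.den2} agrees, up to the factor $1+\epsilon$, with the approximation in~\cite[Theorem 2]{hj}. Here it is a nonasymptotic bound with an explicit range of validity.

\subsection{Analysis of the Statistical Limit}

Raising the levels eventually makes $\tau$ optimal. Define
\begin{equation*}
S=\sum_{i=2}^IM_i,\qquad H=\sum_{i=2}^IM_i\log\frac{eS}{M_i},\qquad \tau_\star=\sqrt{H(M_1+H)} .
\end{equation*}

\begin{thm}[Statistical Threshold]\label{thm.low}
If $\ell_i=S$ for all $i\ge3$, then $\tau\le C\tau_\star$. Conversely, let $u_1,\dots,u_I$ be independent uniform unit vectors and let $\lambda^2\le c\tau_\star$. Then every estimator satisfies
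\begin{equation*}
\E\cos^2\vartheta_i\le\frac1{M_i}+C\frac{\lambda^2}{\tau_\star},\qquad i\in[I].
\end{equation*}
\end{thm}
\begin{proof}See Appendix~\ref{ap.low}.\end{proof}

A random guess achieves $1/M_i$, so no factor can be estimated when $\lambda^2\ll\tau_\star$. When $\lambda^2\gg\tau_\star$, Theorem~\ref{thm.acc} recovers each factor $i\ge2$. For equal lengths, $\tau_\star$ is of order $IM\log I$, the scale found in~\cite{pwb} for symmetric tensors as $M\to\infty$.

\subsection{Algorithm Complexity}

We count arithmetic operations, charging $O(mn\min\{m,n\})$ for an $m\times n$ SVD. By~\eqref{eq.lift}, applying $K(Y_1)$ or its transpose takes two sparse maps, each with at most $\max\{M_\cA,M_\cB\}D$ nonzero entries, and one product of the $M_\cA\times M_\cB$ unfolding or its transpose with a matrix of $D$ columns. The SVDs of the first pass cost $O(M_1M_\cB D)$ in total, because $Z$ shrinks geometrically. The second pass costs $O(qM_\cA D)$. The splitting and contractions cost $O(I\bar M)$, and $I=O(L)$. Therefore Algorithm~\ref{al.main} uses at most
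\begin{equation}\label{eq.cost}
C_\epsilon(L+t)\bar MD
\end{equation}
operations. When $D$ is a small power of $\bar M$, fast rectangular matrix multiplication removes this overhead.

\begin{thm}[Exponential Gain in Almost-linear Time]\label{thm.fast}
Give level one to the last $k=\lfloor I/10\rfloor$ modes and level zero to the others. For all orders and lengths,
\begin{equation*}
\tau\le5I(3/4)^{k/2}\sqrt{\bar M}\le Ce^{-I/100}\sqrt{\bar M},
\end{equation*}
and Algorithm~\ref{al.main} can be run in $C_\epsilon t\,\bar M^{1+o(1)}$ operations, where the $o(1)$ depends only on $\bar M$.
\end{thm}
\begin{proof}
Each lifted mode has $\rho_i=(M_i+1)/2\le3M_i/4$. Also, $D=\prod_{i>I-k}M_i$ gives $L\le1+2(I-1)\log M_2\le2I\sqrt{M_2}$. The bound on $\tau$ follows from~\eqref{eq.simple} and $\frac1{20}\log\frac43>\frac1{100}$.

For the cost, note that $L=O(\log\bar M)$, so~\eqref{eq.cost} settles $k=0$. Let $k\ge1$. The $\rho_i$ are nonincreasing, so $\cA$ and $\cB$ are the odd and even indices. Each contains at least $4k$ unlifted modes, and each of these is at least as long as every lifted mode. Hence
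\[
D^4\le M_\cB\le M_\cA,\qquad M_1D\le M_\cA .
\]
All steps other than the products with the first unfolding therefore cost $O(q\bar M)$. Each such product splits into $\lceil M_\cA/M_\cB\rceil$ products of an $M_\cB\times M_\cB$ matrix with an $M_\cB\times D$ matrix. Le Gall~\cite{lg} proved that a matrix product with dimensions $n$, $n$, and at most $n^{0.3}$ takes $O_\gamma(n^{2+\gamma})$ operations for every $\gamma>0$; the exponent does not depend on the order of the three dimensions. Each of our $2q$ products thus costs $O_\gamma(\bar M^{1+\gamma})$.
\end{proof}

If all $M_i\le M$, the threshold in Theorem~\ref{thm.fast} is at most $C\bar M^{1/2-1/(100\log M)}$. For bounded lengths, this lowers the exponent $1/2$ in~\eqref{eq.old}. A gain is also possible at fixed order.

\begin{coro}[One Short Factor]\label{coro.short}
Let $I\ge3$ and $\gamma\in(0,1]$. Take $\ell_I=\lfloor\gamma\log M_2/\log M_I\rfloor$ and all other levels zero. Then $D\le M_2^\gamma$ and
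\[
\tau\le5I\sqrt{\bar M}\,\Big(\frac1{M_I}+\frac{\log M_I}{\gamma\log M_2}\Big)^{1/2}.
\]
In particular, if $I$ is fixed, $M_I\to\infty$, and $M_I=M_2^{o(1)}$, then a threshold $o(\sqrt{\bar M})$ is attained with $C_\epsilon t\,\bar M^{1+o(1)}$ operations.
\end{coro}
\begin{proof}
We have $D\le M_I^{\ell_I}\le M_2^\gamma$, $L\le2I\sqrt{M_2}$, and $\rho_I/M_I\le1/M_I+1/(\ell_I+1)$. Apply~\eqref{eq.simple} and~\eqref{eq.cost}. For the last claim, take $\gamma=(\log M_I/\log M_2)^{1/2}$.
\end{proof}

Finally, consider $I\ge3$ equal lengths $M$ and a common level $\ell\le M$. Since $M\binom{M+\ell-1}{\ell}\le(\ell+1)\binom{M+\ell}{\ell+1}\le(e^2\rho_3)^{\ell+1}$, we have $L\le2I(\ell+1)\sqrt{\rho_3}$. Hence $L\sqrt{\rho_3}\le4IM$ and
\[
\tau\le9IM\Big(\frac{M+\ell}{1+\ell}\Big)^{(I-2)/2}.
\]
For fixed $I$, this is the known trade-off curve~\cite{wem,kx}. The prefactor here is only linear in $I$. A prefactor $C^I$ could cancel the gain in Theorem~\ref{thm.fast}.

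\subsection{Extension to Unknown Noise Variance}\label{sec.ext}

Let $\bar Y_{(2)}$ be the mode-two unfolding of $\bar y$, and set
\[
\hat\sigma^2=\frac{\|\bar y\|^2-\|\bar Y_{(2)}\|^2}{\bar M-\bar M/M_2}.
\]

\begin{coro}\label{coro.var}
Let $1\le t\le c\bar M$. Round $\log\hat\sigma^2$ to the nearest multiple of $\bar M^{-1/2}$, and run Algorithm~\ref{al.main} with the resulting variance and confidence level $Ct$. Then Theorems~\ref{thm.acc} and~\ref{thm.den} hold with larger constants, failure probability $Ce^{-t}$, and $2\epsilon$ in place of $\epsilon$ in~\eqref{eq.den2}.
\end{coro}
\begin{proof}See Appendix~\ref{ap.var}.\end{proof}

\section{Conclusion}

We gave a decomposition guarantee, uniform in the order and the factor lengths, that runs from the unfolding threshold down to the statistical limit. In almost-linear time, it improves the threshold by a factor exponential in the order. The results concern real Gaussian noise, as do the decomposition theorems of~\cite{hj}. Our constants are not optimized, and Theorem~\ref{thm.fast} relies on asymptotically fast matrix multiplication, so we make no claim about performance at small sizes. The best threshold attainable in almost-linear time remains to be determined.

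\appendices

\section{Proof of Theorem~\ref{thm.acc}}\label{ap.acc}

We use two standard facts~\cite{ve}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sqrt{2t}$ with probability at most $e^{-t}$. A standard Gaussian $m\times n$ matrix has expected norm at most $\sqrt m+\sqrt n$. The proof rests on three lemmas.

\begin{lemma}\label{lm.gram}
Let $\{B_\alpha\}$ be finitely many real matrices with $\sum_\alpha B_\alpha^\T B_\alpha=a\Id$ and $\sum_\alpha B_\alpha B_\alpha^\T=b\Id$. Let $\{N_\alpha\}$ be independent standard Gaussian $n\times m$ matrices. If $K=\sum_\alpha N_\alpha\otimes B_\alpha$ has at most $e^L$ columns for an integer $L\ge1$, then
\[
\E\|K^\T K-na\Id\|\le C\Psi,\qquad \Psi=\sqrt{(n+L)(m+L)ab}+(m+L)b+La .
\]
\end{lemma}
\begin{proof}
\emph{Square blocks.} Let $n'=\lceil n/L\rceil$ and $m'=\lceil m/L\rceil$. We may enlarge the $N_\alpha$ to size $n'L\times m'L$. Indeed, adding columns makes the original centered Gram matrix a principal submatrix of the new one. Adding rows adds an independent centered term, which cannot reduce the expected norm by Jensen's inequality.

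Cut the enlarged matrices into independent $L\times L$ blocks $G_\omega$, where $\omega=(k,j,\alpha)$, $k\in[n']$, and $j\in[m']$. Put $A_\omega=e_ke_j^\T\otimes B_\alpha$ and $Q_{\omega\omega'}=A_\omega^\T A_{\omega'}$. The square matrices $Q_{\omega\omega'}$ have size $s\le e^L$, because $m'\le m$. We have $\sum A_\omega^\T A_\omega=n'a\Id$ and $\sum A_\omega A_\omega^\T=m'b\Id$, and the centered Gram matrix is
\[
V=\sum_{\omega,\omega'}\big(G_\omega^\T G_{\omega'}-\E\,G_\omega^\T G_{\omega'}\big)\otimes Q_{\omega\omega'} .
\]

\emph{Four arrangements.} The family $\{Q_{\omega\omega'}\}$ forms a block matrix in four ways, according to whether each of $\omega,\omega'$ is a row or a column index. We claim that all four have norm at most
\[
\phi=\max\{\sqrt{n'm'ab},\,m'b,\,a\}.
\]
If both are row indices, the squared norm is $\|\sum_{\omega'}A_{\omega'}^\T(\sum_\omega A_\omega A_\omega^\T)A_{\omega'}\|=n'm'ab$. The same holds if both are column indices, since $Q_{\omega\omega'}^\T=Q_{\omega'\omega}$. If only $\omega$ is a row index, the block matrix is the Gram matrix of the block row $[A_\omega]_\omega$, and has norm $m'b$. If only $\omega'$ is a row index, it equals, after reordering,
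\[
\Id\otimes\Big(\sum_{j,j'}e_{j'}e_j^\T\otimes e_je_{j'}^\T\Big)\otimes\Big(\sum_{\alpha,\alpha'}e_{\alpha'}e_\alpha^\T\otimes B_\alpha^\T B_{\alpha'}\Big).
\]
The middle factor is a permutation matrix. The last has norm at most $a$, because for unit block vectors $(x_\alpha)$ and $(z_\alpha)$,
\[
\sum_{\alpha,\alpha'}\langle B_\alpha x_{\alpha'},B_{\alpha'}z_\alpha\rangle
\le\Big(\sum_{\alpha,\alpha'}\|B_\alpha x_{\alpha'}\|^2\Big)^{1/2}\Big(\sum_{\alpha,\alpha'}\|B_{\alpha'}z_\alpha\|^2\Big)^{1/2}=a .
\]

\emph{Moments.} Let $p=2L$, and let $\Pi$ be the set of pairings of $[2p]$ that contain no pair $\{2v-1,2v\}$. Wick's formula for products of centered Gaussian quadratic monomials~\cite[Ch.~3]{ja} sums exactly over $\Pi$. It gives
\[
\E\tr V^p=\sum_{\pi\in\Pi}g(\pi)h(\pi),\qquad
h(\pi)=\sum\tr\big(Q_{\omega_1\omega_2}\cdots Q_{\omega_{2p-1}\omega_{2p}}\big),
\]
where the last sum is over sequences $(\omega_1,\dots,\omega_{2p})$ that are constant on each pair of $\pi$. The number $g(\pi)\ge0$ counts the terms in the entrywise expansion of $\tr(G^\T G)^p$, for an $L\times L$ matrix $G$, in which positions paired by $\pi$ carry the same entry. The same formula for a single standard Gaussian $G$ yields
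\[
\sum_{\pi\in\Pi}g(\pi)=\E\tr(G^\T G-L\Id)^p\le L(CL)^p,
\]
where we integrated the tail bound $\mathbb P\{\|G\|>2\sqrt L+x\}\le e^{-x^2/2}$.

To bound $h(\pi)$, attach to each pair of $\pi$ a copy of the Euclidean space with basis $\{e_\omega\}$. For $0\le v\le p$, let $\mathcal H_v$ be $\R^s$ tensored with the copies of those pairs that have exactly one element in $[2v]$. Define $U_v:\mathcal H_v\to\mathcal H_{v-1}$ as follows. Arrange $\{Q_{\omega_{2v-1}\omega_{2v}}\}$ so that an index paired with an earlier position is a row index, and one paired with a later position is a column index. Act as the identity on the copies common to $\mathcal H_v$ and $\mathcal H_{v-1}$. Then $\|U_v\|\le\phi$, $\mathcal H_0=\mathcal H_p=\R^s$, and $h(\pi)=\tr(U_1\cdots U_p)$. Hence $|h(\pi)|\le e^L\phi^p$, and
\[
\E\|V\|\le(\E\tr V^p)^{1/p}\le(Le^L)^{1/(2L)}\,CL\phi\le C\Psi .\qedhere
\]
\end{proof}

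The next lemma shows that errors do not accumulate over the recursive SVDs.

\begin{lemma}\label{lm.round}
Let $v_1,\dots,v_k,x$ be unit vectors, and suppose that $\theta_0=\tan^2\angle(Z_0,v_1\otimes\dots\otimes v_k\otimes x)\le1/100$. For $j\in[k]$, let $\tilde v_j$ be a leading left singular vector of $Z_{j-1}$ unfolded along its first mode, and let $Z_j=Z_{j-1}(\tilde v_j)$. Then $\sum_j\sin^2\angle(\tilde v_j,v_j)\le2\theta_0$.
\end{lemma}
\begin{proof}
Let $\theta_j=\tan^2\angle(Z_j,v_{j+1}\otimes\dots\otimes v_k\otimes x)$, and assume $\theta_{j-1}\le1/100$. Use orthonormal bases that begin with $v_j$ and with $v_{j+1}\otimes\dots\otimes x$. After scaling, the unfolding of $Z_{j-1}$ is
\[
\begin{bmatrix}1&g^\T\\ f&F\end{bmatrix},\qquad\text{with}\quad \theta_{j-1}=\|g\|^2+\eta^2,\quad \eta^2=\|f\|^2+\|F\|_{\mathrm F}^2 .
\]
Write $\tilde v_j=(\beta,z)$ with $\beta\ge0$. The matrix has norm at least one, and its lower block row has norm at most $\eta$. So $\sin\angle(\tilde v_j,v_j)=\|z\|\le\eta$ and $\beta\ge1-\eta^2$. As $Z_j$ is proportional to $(\beta+z^\T f,\ \beta g+F^\T z)$,
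\[
\sqrt{\theta_j}\le\frac{\|g\|+\eta^2}{1-2\eta^2}\le\|g\|+\tfrac54\eta^2,
\]
where we used $\|g\|,\eta\le1/10$. Squaring gives $\theta_j\le\theta_{j-1}-\eta^2/2$. This continues the induction and shows $\sin^2\angle(\tilde v_j,v_j)\le2(\theta_{j-1}-\theta_j)$. The sum telescopes.
\end{proof}

Below, $\tilde\vartheta_i$ is the angle between the lines spanned by $\tilde u_i$ and $u_i$.

\begin{lemma}\label{lm.pass}
Let $(\cP,\cQ)$ be $(\cA,\cB)$ or $(\{1\},\cA\setminus\{1\})$. Let $T=\mu u_{\cP\cup\cQ}+N$, where $N$ is standard Gaussian and $\mu^2\ge C\delta^{-2}\tau_t$. With probability at least $1-3e^{-t}$, Algorithm~\ref{al.pass} achieves $\sum_{i\in\cQ}\sin^2\tilde\vartheta_i\le10\delta$.
\end{lemma}
\begin{proof}
\emph{Noise.} For $i=1,2$, we have $X_{i,j}=e_j$. By~\eqref{eq.sums} and~\eqref{eq.lift}, $K_N=K(N)$ thus has the form in Lemma~\ref{lm.gram}, with
\[
(n,m,a,b)=(M_1,M_2,a_0,b_0)\quad\text{or}\quad(M_1,1,1,a_0),
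\]
respectively. It has at most $M_\cQ D\le e^L$ columns, and $na=\prod_{i\in\cP}\rho_i$. In both cases, \eqref{eq.bal} gives $\Psi\le4\tau$ and $\sqrt{nat}\le\sqrt{M_1\rho t}\le\tau_t$.

Put $\kappa=\|K_N^\T K_N-na\Id\|$ and $\Delta=\sup_{\|x\|=1}\big|\|K_Nx\|-\sqrt{na}\big|$. Factoring a difference of squares shows
\[
\max\{\sqrt{na}\,\Delta,\ \Delta^2\}\le\kappa\le2\sqrt{na}\,\Delta+\Delta^2 .
\]
By Lemma~\ref{lm.signal}, $\Delta$ is $1$-Lipschitz in $N$. So, with probability at least $1-e^{-t}$,
\[
\kappa\le4\E\kappa+2\sqrt{2nat}+4t\le C\tau_t .
\]

\emph{Cross term.} Let $K_0=K(u_{\cP\cup\cQ})$. Its norm is one and its mode-one factor is the column $u_1$. Hence $\|K_0^\T K_N\|\le\|K'\|$ for $K'=(u_1^\T\otimes\Id)K_N$. Lemma~\ref{lm.gram} with $n=1$ gives $\E\|K'\|^2\le a+C\Psi\le C\tau$. Since $\|K'\|$ is $1$-Lipschitz in $N$, it is at most $C\sqrt{\tau_t}$ with probability at least $1-e^{-t}$. On these two events,
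\begin{equation}\label{eq.W}
\|\mu^{-2}W-K_0^\T K_0\|\le C\big(\tau_t/\mu^2+\sqrt{\tau_t}/|\mu|\big)\le\delta .
\end{equation}

\emph{Power method.} By~\eqref{eq.W}, all eigenvalues of $\mu^{-2}W$ are at least $-\delta$, and the largest is at least $1-\delta$. A coordinate of a uniform unit vector in $\R^r$ has modulus at most $x$ with probability at most $x\sqrt r$. So, with probability at least $1-e^{-t}$, the squared overlap of $z_0$ with a top eigenvector is at least $e^{-2t-L}$. The squared norm of the component of $z$ on eigenvalues below $1-2\delta$ is then at most
\[
e^{2t+L}\Big(\frac{1-2\delta}{1-\delta}\Big)^{2q}\le e^{2t+L-2q\delta}\le\delta .
\]
It follows that $\mu^{-2}z^\T Wz\ge(1-\delta)(1-2\delta)-\delta^2\ge1-3\delta$. By~\eqref{eq.W}, $\|K_0z\|^2\ge1-4\delta$.

\emph{Rounding.} The first form of~\eqref{eq.lift} gives $\|K_0z\|\le\|Z(u_\cQ)\|$ for the unit tensor $Z=J_\cQ z$. Taking $x=Z(u_\cQ)/\|Z(u_\cQ)\|$, we obtain $\tan^2\angle(Z,u_\cQ\otimes x)\le5\delta\le1/100$. Lemma~\ref{lm.round} completes the proof.
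\end{proof}

We now prove Theorem~\ref{thm.acc}. At each stage, we condition on the earlier ones. Contracting the fresh noise with unit vectors then leaves standard Gaussian noise. We repeatedly use $\prod_i\cos^2\tilde\vartheta_i\ge1-\sum_i\sin^2\tilde\vartheta_i$.

The first pass has $\mu^2=\delta\lambda^2$. If it succeeds, the second has $\mu^2\ge\delta(1-10\delta)\lambda^2$. By Lemma~\ref{lm.pass}, with probability at least $1-6e^{-t}$,
\begin{equation}\label{eq.init}
\sum_{i=2}^I\sin^2\tilde\vartheta_i\le20\delta .
\end{equation}
Line~4 then normalizes $\mu u_1+g$, where $g$ is standard Gaussian and $\mu^2\ge\delta\lambda^2/2$. With probability at least $1-3e^{-t}$, we have $|u_1^\T g|\le\sqrt{2t}\le|\mu|/2$ and $\|g\|\le\sqrt{M_1}+\sqrt{2t}$. Hence
\begin{equation}\label{eq.init1}
\tan^2\tilde\vartheta_1\le\frac{32(M_1+t)}{\delta\lambda^2},\qquad\text{so}\qquad
\cos^{-2}\tilde\vartheta_1\le C_\epsilon\Big(1+\frac{M_1}{\lambda^2}\Big).
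\end{equation}
Line~5 normalizes $\mu_iu_i+g_i$, where
\begin{equation}\label{eq.last}
g_i=N_4(\tilde u_{[I]\setminus\{i\}})\sim\mathcal N(0,\Id),\qquad
\mu_i^2=(1-4\delta)\lambda^2\prod_{j\ne i}\cos^2\tilde\vartheta_j .
\end{equation}
The distance from $\mu_iu_i$ to the line spanned by $\hat u_i$ is at most $\|g_i\|$. Thus, with probability at least $1-e^{-t}$,
\[
\sin\vartheta_i\le\|g_i\|/|\mu_i|\le\big(\sqrt{M_i}+\sqrt{2t}\big)/|\mu_i| .
\]
By~\eqref{eq.init}, $\mu_1^2\ge\lambda^2/2$, and $\mu_i^2\ge\frac12\lambda^2\cos^2\tilde\vartheta_1$ for $i\ge2$. Together with~\eqref{eq.init1}, this gives~\eqref{eq.rate}. \qed

\section{Proof of Theorem~\ref{thm.den}}\label{ap.den}

Since $Y_5$ is independent of the $\hat u_i$, we have $\xi/\sigma=\lambda\langle u_{[I]},\hat u_{[I]}\rangle+\zeta/\sqrt\delta$ with $\zeta\sim\mathcal N(0,1)$. By orthogonality, with probability at least $1-2e^{-t}$,
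\begin{equation}\label{eq.pyth}
\frac{\|\otimes_i\hat y_i-\otimes_iy_i\|^2}{\sigma^2}
=\lambda^2\Big(1-\prod_i\cos^2\vartheta_i\Big)+\frac{\zeta^2}\delta
\le\lambda^2\min\Big\{1,\sum_i\sin^2\vartheta_i\Big\}+\frac{2t}\delta .
\end{equation}
If $\lambda^2<C_\epsilon(\tau_t+M_1)$, this proves~\eqref{eq.den1}, because $M_1\le2d$ and $t\le\tau_t$. Otherwise, \eqref{eq.den1} follows from~\eqref{eq.den2}, which we now prove.

Condition on the stages up to Line~4, and suppose that~\eqref{eq.init} and~\eqref{eq.init1} hold. This has probability at least $1-9e^{-t}$. The assumption on $\lambda$ gives $\sin^2\tilde\vartheta_1\le\delta$, so $\mu_i^2\ge(1-25\delta)\lambda^2$ for all $i$ in~\eqref{eq.last}. Since $\log I\le L\le\tau$, with probability at least $1-2e^{-t}$,
\[
\max_i|u_i^\T g_i|\le\sqrt{2(t+\log I)}\le\delta\lambda .
\]
Let $P_i=\Id-u_iu_i^\T$ and $R^2=\sum_i\|P_ig_i\|^2$. As $\tan\vartheta_i=\|P_ig_i\|/|\mu_i+u_i^\T g_i|$, we get
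\begin{equation}\label{eq.R}
\lambda^2\sum_i\sin^2\vartheta_i\le(1-26\delta)^{-2}R^2 .
\end{equation}

We have $\E R^2=d$. To obtain concentration, write $g_i=h_i+g_0\tilde u_i$, where $g_0=N_4(\tilde u_{[I]})$ and $h_i\perp\tilde u_i$. The quantities $g_0,h_1,\dots,h_I$ are the components of $N_4$ in mutually orthogonal subspaces. Therefore
\[
R\le\Big(\sum_i\|h_i\|^2\Big)^{1/2}+|g_0|\Big(\sum_i\sin^2\tilde\vartheta_i\Big)^{1/2}\le2\|N_4\|_{\mathrm F}.
\]
Being a seminorm of $N_4$, the function $R$ is thus $2$-Lipschitz. With probability at least $1-e^{-t}$,
\[
R^2\le\big(\sqrt d+2\sqrt{2t}\big)^2\le(1+\delta)d+8(1+1/\delta)t .
\]
Combining this with~\eqref{eq.pyth}, \eqref{eq.R}, and $(1+\delta)(1-26\delta)^{-2}\le1+\epsilon$ proves~\eqref{eq.den2}. The failure probabilities sum to at most $14e^{-t}$. \qed

\section{Proof of Theorem~\ref{thm.low}}\label{ap.low}

For $\ell_i=S$, we have $\rho_{\max}\le\rho\le\prod_{i\ge3}(1+M_i/S)\le e$ and $\binom{M_i+S-1}{S}\le(2eS/M_i)^{M_i}$. Since $M_2\le S\le H$ and $\log(\bar M/M_1)\le S$, it follows that $L\le4H$. Hence $\tau\le C\tau_\star$.

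For the converse, take $\sigma=1$. Let $\E_0$ denote expectation under pure noise, and let $\Lambda_u=\exp(\lambda\langle\bar y,u_{[I]}\rangle-\lambda^2/2)$. For any unit-vector estimator $\hat u_i$,
\[
\E\cos^2\vartheta_i-\frac1{M_i}=\E_0\Big\langle\hat u_i\hat u_i^\T,\ \E_u\big[\Lambda_u(u_iu_i^\T-\Id/M_i)\big]\Big\rangle .
\]
Let $x_j=\langle u_j,u_j'\rangle$ for independent copies $u_j'$. Then $\E_0[\Lambda_u\Lambda_{u'}]=\exp(\lambda^2\prod_jx_j)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.series}
\Big(\E\cos^2\vartheta_i-\frac1{M_i}\Big)^2
\le\E\Big[\Big(x_i^2-\frac1{M_i}\Big)e^{\lambda^2\prod_jx_j}\Big]
\le\sum_{k\ge1}\frac{\lambda^{4k}}{(2k)!}\prod_{j=1}^I\E x_j^{2k}.
\end{equation}
In the last step, the constant and odd terms of the exponential series vanish, and $x_i^2-1/M_i\le1$. The spherical moments are $\E x_j^{2k}=F_j(k)^{-k}$, where
\[
F_j(k)=\prod_{h=0}^{k-1}\Big(1+\frac{M_j-1}{2h+1}\Big)^{1/k}.
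\]
Since $(2k)!\ge(2k/e)^{2k}$, the theorem follows by summing a geometric series in~\eqref{eq.series}, once we show
\begin{equation}\label{eq.goal}
k^2\prod_{j=1}^IF_j(k)\ge cH(M_1+H)\qquad\text{for all }k\ge1 .
\end{equation}

Put $H_j=M_j\log(eS/M_j)$ for $j\ge2$. We use two estimates:
\begin{equation}\label{eq.two}
F_j(k)\ge1+\frac{M_j}{4k}\quad(j\ge1),\qquad
\log F_j(k)\ge\frac{H_j}{8\max\{k,S\}}\quad(j\ge2).
\end{equation}
The first holds factor by factor. For the second, $F_j(k)$ is nonincreasing in $k$ and $F_j(k)^k$ is nondecreasing, so it suffices to treat $k=S$. There, $\log(1+x)\ge x/(1+x)$ gives
\[
S\log F_j(S)\ge\sum_{h=0}^{S-1}\frac{M_j-1}{M_j+2h}\ge\frac{M_j-1}2\log\Big(1+\frac{2S}{M_j}\Big)\ge\frac{H_j}8 .
\]

If $k\ge S$, apply the first estimate to $j=1$ and the second to all other $j$. The left side of~\eqref{eq.goal} is at least
\[
k^2\Big(1+\frac{M_1}{4k}\Big)e^{H/(8k)}\ge\frac{H^2}{128}+\frac{M_1H}{32}.
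\]

If $k<S$, apply the first estimate to $j=1$ and to even $j$. The even lengths have sum $S'\ge S/2$, and each is at most $M_1$. Keeping only the quadratic terms of the product gives
\[
k^2F_1(k)\prod_{j\text{ even}}F_j(k)\ge\frac{S'(M_1+S')}{32}\ge\frac{S(M_1+S)}{128}.
\]
The function $x\log(eS/x)$ increases on $(0,S]$. So the $H_j$ are nonincreasing and $H_2\le S$, and the $H_j$ with odd $j\ge3$ sum to at least $(H-S)/2$. By the second estimate in~\eqref{eq.two}, these modes contribute a factor at least $e^{(H/S-1)/16}\ge c(H/S)^2$. As $H\ge S$, this proves~\eqref{eq.goal}. \qed

\section{Proof of Corollary~\ref{coro.var}}\label{ap.var}

Let $p=\bar M/M_2$. The numerator of $\hat\sigma^2$ is the squared Frobenius distance from $\bar Y_{(2)}$ to the matrices of rank at most one. Comparing with $u_2u_2^\T\bar Y_{(2)}$ bounds it above by $\sigma^2$ times a $\chi^2_{\bar M-p}$ variable. Projecting the rows off the right singular vector of the signal bounds it below by $\sigma^2(\|G\|_{\mathrm F}^2-\|G\|^2)$, where $G$ is a standard Gaussian $M_2\times(p-1)$ matrix.

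Each of the bounds $\chi^2_n\le n+2\sqrt{nt}+2t$ and $\chi_n^2\ge n-2\sqrt{nt}$ fails with probability at most $e^{-t}$~\cite{lm}. So does $\|G\|\le\sqrt p+\sqrt{M_2}+\sqrt{2t}$. Since $M_2\le\sqrt{\bar M}$, with probability at least $1-3e^{-t}$,
\[
|\hat\sigma^2/\sigma^2-1|\le C\sqrt{t/\bar M}.
\]
The rounded variance then lies in a deterministic set of at most $C\sqrt t$ values $s^2$. Each satisfies $\eta_s:=|\sigma^2/s^2-1|\le C\sqrt{t/\bar M}\le1/2$.

Fix such an $s$. Let $\mathbb P_s$ be the law of the data and the internal randomness when the signal is unchanged and the noise variance is $s^2$. Let $\mathcal F_s$ be the event that the algorithm, run with $s$ and confidence level $C_1t$, violates the bound in question as stated for variance $s^2$. Then $\mathbb P_s(\mathcal F_s)\le14e^{-C_1t}$. A Gaussian integral gives
\[
\E_s\big[(d\mathbb P_\sigma/d\mathbb P_s)^2\big]=(1-\eta_s^2)^{-\bar M/2}\le e^{Ct}.
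\]
By the Cauchy--Schwarz inequality, $\mathbb P_\sigma(\mathcal F_s)\le4e^{-2t}$ for a large absolute $C_1$. A union bound over $s$ gives failure probability $Ce^{-t}$.

Finally, replacing $s$ by $\sigma$ changes $\lambda$ by a bounded factor. It changes the leading term of~\eqref{eq.den2} by at most $C\sigma^2d\sqrt{t/\bar M}\le\sigma^2(\epsilon d+C_\epsilon t)$, since $d\le\bar M$. \qed

\end{document}
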